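# The Convergence Problem for Threshold Accepting Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1991 Althöfer and Koschnick asked to which sets of configurations Threshold Accepting (TA) can be made to converge. We study this question for finite undirected neighborhood graphs, uniformly chosen neighbors, and arbitrary threshold sequences. TA can always be made to converge to the configurations whose cost is within Hajek's critical depth $d^*$ of the optimum. But for no fixed $\varepsilon\in(0,\frac12)$ can an algorithm distinguish the instances whose best achievable tolerance is at most $\varepsilon d^*$ from those where it is at least $(1-\varepsilon)d^*$. Convergence to a single configuration along a subsequence of times is undecidable as well. Both negative results hold for quadratic 0–1 optimization with single bit flips, and they are stable under small perturbations of the costs.

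## 1. Introduction

A combinatorial optimization problem with a symmetric neighborhood structure can be viewed as a finite graph $G(V,E)$ with a cost function $C\colon V\to\mathbb R$. The vertices are called configurations. We write $C_{\rm opt}$ for the least cost and $\mathscr R_{\rm opt}$ for the set of configurations attaining it. A local search method walks through the graph. In step $k$ it proposes a random neighbor $y$ of its position $x$ and decides from the *rise* $C(y)-C(x)$ whether to move.

*Simulated Annealing* (SA) [10] accepts a rise $h>0$ with probability $\exp(-h/c_k)$, and any other move with certainty. Hajek [7] proved that, for temperatures $c_k$ decreasing to 0, SA converges to $\mathscr R_{\rm opt}$ if and only if $\sum_k\exp(-d^*/c_k)=\infty$. Here $d^*$ is the largest depth of a suboptimal local minimum.

*Threshold Accepting* (TA) is due to Dueck and Scheuer [2]; see also Moscato and Fontanari [14]. It moves to $y$ exactly when
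$$C(y)-C(x)\le T_k,$$
where the thresholds $T_k\ge0$ are fixed in advance. Althöfer and Koschnick [1] represented SA as a mixture of TA runs. They deduced that suitable finite threshold sequences end in $\mathscr R_{\rm opt}$ with probability close to 1. They also showed that convergence to $\mathscr R_{\rm opt}$ in the ordinary sense may be impossible, and that TA may converge to a suboptimal configuration. As an open problem they asked for a characterization of the sets to which convergence, in the sense of lim or of limsup, can be achieved.

Later, Hu *et al.* [8] experimented with nonmonotone thresholds, and Franz *et al.* [3] showed that threshold rules are optimal in a large class of acceptance rules for a fixed running time. Jacobson and Yücesan [9] gave necessary conditions for convergence. Gerber and Bornn [5] proved convergence of a variant of TA on continuous domains where every region can be proposed in one step. To our knowledge the problem of [1] has remained open.

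We prove a counterpart of Hajek's theorem for TA, and then show that the problem of [1] has no effective solution in either of its two versions. The model and the statements are in Section 2, the proofs in Section 3, and some comments in Section 4.

## 2. The Theoretical Model and the Results

An *instance* $(G,C)$ always has a finite, connected, undirected, simple graph with at least two vertices. The starting configuration $X(0)$ is uniform on $V$, and all neighbors are proposed with equal probability. Step $k$ uses $T_k$ and leads from $X(k)$ to $X(k+1)$. The transition matrix for threshold $T$ is $Q_T$. Threshold sequences need not be monotone.

A set $I\subset V$ is *lim-attainable* if some sequence $(T_k)_{k=0}^\infty$ yields
$$\lim_{k\to\infty}\Pr\{X(k)\in I\}=1.$$
It is *limsup-attainable* if this holds with limsup in place of lim. The sets of most interest for optimization are
$$\mathscr R(b)=\{x\in V\mid C(x)\le C_{\rm opt}+b\},\qquad b\ge0.$$
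The *tolerance* $\Delta$ of an instance is the least $b$ for which $\mathscr R(b)$ is lim-attainable.

The case $\Delta=0$ is easy to recognize. Call $I$ *flat* if any two adjacent members of $I$ have the same cost. Single configurations and $\mathscr R_{\rm opt}$ are flat.

**Proposition 2.1.** *A flat set $I$ is lim-attainable if and only if, for some $T\ge0$, it contains all recurrent classes of $Q_T$. In this case the constant sequence $T,T,\dots$ attains it.*

For a configuration $x$ let $H(x)$ be the least $h$ such that some path from $x$ to $\mathscr R_{\rm opt}$ uses only costs at most $h$. Hajek's critical depth can be written as
$$d^*=\max_{x\in V}\,(H(x)-C(x)).$$

**Theorem 1.** *For every $d\ge0$ there are a threshold sequence and times $K_1<K_2<\cdots$ such that, on every instance with $d^*\le d$, almost surely*
$$C(X(k))\le C_{\rm opt}+d\ \text{ for all large }k,\qquad X(K_j)\in\mathscr R_{\rm opt}\ \text{ for all large }j.$$
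*In particular, $\Delta\le d^*$ for every instance.*

The sequence depends on $d$ alone. The bound is attained by the path with four vertices and costs $0,d,2d,d$, where $d>0$. Here $d^*=d$, and Proposition 2.1 shows that the first vertex alone is not lim-attainable. Hence $\Delta=d$.

Our main result says that the position of $\Delta$ between 0 and $d^*$ cannot be determined, even roughly. A *probabilistic automaton* $\mathcal A$ has a finite state set $S$, a start state $q_0$, a set $F\subset S$, and a rational stochastic matrix $P_a$ for each letter $a$ of a finite alphabet $\Sigma$. It accepts the word $w=a_1\cdots a_l$ with probability
$$\mathcal A(w)=\sum_{q\in F}(P_{a_1}\cdots P_{a_l})(q_0,q).$$
Its *value* is $\operatorname{val}(\mathcal A)=\sup_w\mathcal A(w)$.

**Result** (Gimbert and Oualhadj [6]). It is undecidable whether a given probabilistic automaton has value 1.

By the *cube* we mean $\{0,1\}^n$, with two points adjacent if they differ in one coordinate. A quadratic cost function on the cube is the energy of an Ising model with external fields.

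**Theorem 2.** *Given a probabilistic automaton $\mathcal A$ and a rational $\varepsilon\in(0,\frac12)$, one can compute a number $n$, a quadratic polynomial $C$ on $\{0,1\}^n$ with integer coefficients, and a configuration $z$ with the following property. For every $C'\colon\{0,1\}^n\to\mathbb R$ with $\max|C'-C|<1$, the cube with costs $C'$ has a unique optimum, has $d^*>0$, and satisfies:*

(a) *If $\operatorname{val}(\mathcal A)=1$, then $\Delta\le\varepsilon d^*$, and $\{z\}$ is limsup-attainable.*

(b) *If $\operatorname{val}(\mathcal A)<1$, then $\Delta\ge(1-\varepsilon)d^*$, and $\{z\}$ is not limsup-attainable.*

Since $d^*$ is computable, we obtain the following.

**Corollary.** *For quadratic integer cost functions on the cube, it is undecidable whether a given set $\mathscr R(b)$ is lim-attainable, and it is undecidable whether a given configuration is limsup-attainable. No algorithm approximates $\Delta$ within a constant factor.*

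Table 2.1 collects the answers to the question of [1].

**Table 2.1**

| Target | lim | limsup |
|---|---|---|
| $\mathscr R_{\rm opt}$ | criterion of Proposition 2.1 | always attainable |
| $\mathscr R(b)$ with $b\ge d^*$ | always attainable | always attainable |
| $\mathscr R(b)$ in general | undecidable | always attainable |
| one configuration | criterion of Proposition 2.1 | undecidable |

Probabilistic automata are a known source of undecidability in control without observations [13]. There, however, the transition matrices can be prescribed freely. The matrices of TA are nested, and every move can be reversed by a large threshold. Moreover, once the costs are perturbed, a threshold can separate two edges that were meant to encode the same letter. Most of the work lies in showing that these possibilities cannot be exploited.

## 3. The Proofs

*Proof of Proposition 2.1.* The condition is clearly sufficient. Conversely, let $(T_k)$ attain $I$ in the lim sense, and put $n=|V|$. There are only finitely many different TA matrices. Let $Q_T$ be the most permissive one that is used infinitely often. From some time $k_0$ on, no more permissive matrix is used.

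Let $D$ be a recurrent class of $Q_T$. It cannot be left after time $k_0$. A cheapest vertex $x$ of $D$ has no cheaper neighbor, so any move from $x$ can be undone in the next step. Thus the walk is in $x$ at time $k_0$ or $k_0+1$ with positive probability, and $\Pr\{X(k)\in D\}\ge p>0$ for all $k>k_0$. Hence some $y\in D$ satisfies
$$\Pr\{X(k-n)=y\}\ge p/n\quad\text{for infinitely many }k\text{ with }Q_{T_k}=Q_T.\tag{3.1}$$

Let $A$ be the component of $y$ among the vertices of cost $C(y)$. Moves within $A$ are always accepted, so (3.1) forces $A\subset I$. Suppose that $Q_T$ allows a move from $u\in A$ to $u'\notin A$. Starting in $y$ at time $k-n$, the walk may go to $u$ and propose $u'$ until this is accepted, which happens in step $k$ at the latest. This prescribes at most $n+1$ proposals. So the probability of $u'$ does not tend to 0, and $u'\in I$. As $C(u')\ne C(u)$, this contradicts flatness. Therefore $A$ is closed under $Q_T$, and $D\subset A\subset I$. □

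For Theorem 1 we use two ideas from [1]: averaging over threshold sequences, and rounding the rises so that only finitely many cases remain. In addition we must control the whole trajectory.

Fix $d\ge0$ and $j\in\mathbb N$, and put $\gamma=1/j$. Let $\mathscr I_j$ consist of the instances with $V=\{1,\dots,n\}$, $n\le j$, $C_{\rm opt}=0$, $\max C\le j$, $d^*\le d$, and no cost in $(0,2\gamma)\cup(d,d+2\gamma)$.

**Lemma 3.1.** *There is a finite nonempty threshold sequence $W_j$ such that, on every instance in $\mathscr I_j$, each of the following has probability at most $2^{-j}$:*

(i) *ending outside $\mathscr R_{\rm opt}$, from any given start;*

(ii) *ever leaving $\mathscr R(d)$, from any given optimal start.*

*Proof.* SA at a constant temperature $c$ is the random walk on the network with edge conductances $e^{-\max(C(x),C(y))/c}$ and, including loops, vertex weights $\pi(x)=\deg(x)e^{-C(x)/c}$. Started in $y\notin\mathscr R_{\rm opt}$, its expected number of visits to $y$ before hitting $\mathscr R_{\rm opt}$ is $\pi(y)$ times the effective resistance between $y$ and $\mathscr R_{\rm opt}$ [11, Chapter 9]. A path realizing $H(y)$ bounds this product by $n^2e^{d/c}$. Summing over $y$, the expected hitting time $\mathrm E\,\tau$ of $\mathscr R_{\rm opt}$ is at most $n^3e^{d/c}$ from every start.

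Now draw $K=\lceil e^{(d+\gamma)/c}\rceil$ independent thresholds from $\{0,c,2c,\dots\}$ with $\Pr\{T\ge ic\}=e^{-i}$. Averaged over them, TA is a homogeneous chain $\tilde P$ that accepts a rise $h>0$ with probability $e^{-\lceil h/c\rceil}$. Its off-diagonal entries lie between $1/e$ and 1 times those of SA.

In an irreducible chain on $n$ states, ratios of stationary probabilities and expected hitting times are quotients of fixed polynomials in the off-diagonal entries. These polynomials have nonnegative coefficients and degree less than $n$ [4, Chapter 6, Section 3]. So both quantities grow by a factor of at most $e^n$ when we pass from SA to $\tilde P$. With $a=j^3e^j$ and the stationary distribution $\tilde\pi$ of $\tilde P$, we get
$$\mathrm E\,\tau\le ae^{d/c},\qquad \tilde P^k(x,y)\le\frac{\tilde\pi(y)}{\tilde\pi(x)}\le ae^{-C(y)/c}\quad(x\in\mathscr R_{\rm opt},\ k\ge0).$$
By Markov's inequality and the strong Markov property, the averaged probability of (i) is at most $ae^{-\gamma/c}+jae^{-2\gamma/c}$. That of (ii) is at most $(K+1)jae^{-(d+2\gamma)/c}$. Both are at most $3jae^{-\gamma/c}$.

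For fixed thresholds in $\{0,c,2c,\dots\}$, the two probabilities depend only on the graph, the start, the sets $\mathscr R_{\rm opt}$ and $\mathscr R(d)$, and the integers $\lceil h/c\rceil$ for the rises $h$. As $c\to0$ there are $O(c^{-j^2})$ such cases. The sum of the two probabilities over all cases thus has expectation $O(c^{-j^2}e^{-\gamma/c})$. For small $c$ this is below $2^{-j}$, and some outcome of the thresholds serves as $W_j$. □

*Proof of Theorem 1.* Use $W_1W_2\cdots$, and let $K_j$ be the time at which $W_j$ ends. After subtracting $C_{\rm opt}$ and numbering the vertices, every instance with $d^*\le d$ belongs to $\mathscr I_j$ for all large $j$. The probability that $X(K_j)$ is not optimal, or that the walk leaves $\mathscr R(d)$ during $W_{j+1}$, is then at most $2^{-j}+2^{-j-1}$. The Borel–Cantelli lemma completes the proof. □

We turn to Theorem 2, beginning with the construction. We may assume that each row of each $P_a$ is uniform on its support. Indeed, let $r$ be a common denominator of all entries. Replace $S$ by $S\times\{1,\dots,r\}$, and let $a$ send $(q,i)$ uniformly to the $r$ states $(q',i')$ with $i'\le rP_a(q,q')$. With start $(q_0,1)$ and accepting set $F\times\{1,\dots,r\}$, all acceptance probabilities are preserved.

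*Signals and gates.* Add an end letter $e\notin\Sigma$. The *signals* are a choice $a$ and a confirmation $\bar a$ for each $a\in\Sigma\cup\{e\}$, and one further signal $\nu$. We identify the signals with the numbers $1,\dots,m$. A word $w=a_1\cdots a_l$ is encoded as
$$a_1\,\bar a_1\,\nu\ \cdots\ a_l\,\bar a_l\,\nu\ e\,\bar e.\tag{3.2}$$

The *working nodes* are the pairs $(q,\lambda)$ with $q\in S$ and a signal $\lambda\ne\bar e$, called the *label* of the node. Put $o=(q_0,\nu)$. There are three special nodes: the target $z$, the failure node $f$, and the trap $t$. The working nodes together with $z$ and $f$ are the *rest nodes*.

A working node with label $\lambda$ has one *$\mu$-gate* for every signal $\mu\ne\lambda$. Each gate has one or more destinations. The *regular* gates are
$$\begin{aligned}
(q,\nu)&\xrightarrow{\ a\ }(q,a)&&(a\in\Sigma\cup\{e\}),\\
(q,a)&\xrightarrow{\ \bar a\ }\{(q',\bar a)\mid P_a(q,q')>0\}&&(a\in\Sigma),\\
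(q,\bar a)&\xrightarrow{\ \nu\ }(q,\nu)&&(a\in\Sigma),\\
(q,e)&\xrightarrow{\ \bar e\ }z&&(q\in F).
\end{aligned}$$
All other gates are *penalty* gates, with destination $f$. No destination of a $\mu$-gate has a $\mu$-gate itself. Finally, each gate receives a node of its own, its *summit*.

*The costs.* Let $n$ be the total number of nodes. We regard a point of $\{0,1\}^n$ as a set of nodes, and identify a node with the corresponding singleton. For a gate at $y$ with summit $g$, the pair $\{y,g\}$ is its *ramp*. For each destination $y'$, the pair $\{g,y'\}$ is a *chute* to $y'$. For each rest node $y\ne f$, the pair $\{y,f\}$ is the *escape* of $y$. Thus a gate consists of the paths
$$y\ -\ \text{ramp}\ -\ \text{summit}\ -\ \text{chute}\ -\ y'$$
in the cube. Put $U=100m$ and $L=\lceil100U/\varepsilon\rceil$. Table 3.1 assigns costs $c_u$ to the singletons and $c_{uv}$ to the pairs.

**Table 3.1**

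| Configuration | Cost |
|---|---|
| $o$ | $-2U$ |
| $f$ | $-U$ |
| any other rest node | $0$ |
| ramp of a regular $\mu$-gate at $y$ | $c_y+10U+10\mu$ |
| summit of a regular gate at $y$ | $c_y+18U$ |
| ramp of a penalty $\mu$-gate at $y$ | $c_y+10U+10\mu-5$ |
| summit of a penalty gate at $y$ | $c_y+18U-10$ |
| chute | $U$ |
| escape | $12U$ |
| $t$ | $L$ |
| any other pair containing $z$ or $t$ | $2L$ |
| any remaining pair | $L-3U$ |

We extend these values by a cardinality penalty of the usual kind (compare [12]):
$$C(x)=10L(|x|-1)(|x|-2)+\sum_uc_ux_u+\sum_{\{u,v\}}(c_{uv}-c_u-c_v)x_ux_v .$$
Then $C(\varnothing)=20L$. Adding a node to a set of size $i\ge2$ raises $C$ by at least $20L(i-1)-L-4Li\ge11L$.

From now on TA runs with the costs $C'$, so each rise differs by less than 2 from its value under $C$. Let $\mathscr M$ be the set of all rest nodes, ramps, summits, chutes, and escapes.

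**Fact 3.2.**

(i) The unique optimum is $o$, and $\mathscr M=\mathscr R(b)$ for $20U+2\le b\le L-U-2$. Thresholds up to $14U$ allow no move out of $\mathscr M$.

(ii) The rest nodes and $t$ are strict local minima. Every other configuration has a strictly descending path of at most $n+1$ steps to a rest node.

(iii) $|d^*-L|<2$.

(iv) Call the moves from node to ramp and from ramp to summit the first and second rise of a gate. Each rise of a penalty $\mu$-gate is smaller than the corresponding rise of any regular $\mu$-gate.

(v) The threshold $\theta_\mu=10U+10\mu+2$ admits the first rise of a $\lambda$-gate if and only if $\lambda\le\mu$. The threshold $\theta'_\mu=8U-10\mu+2$ admits its second rise if and only if $\lambda\ge\mu$.

Parts (i), (iv), and (v) are read off from the table. For (ii), delete nodes until a pair remains. Every pair descends to a singleton other than $t$, every summit descends through its ramp, and $\varnothing$ descends to $f$. For (iii), under $C$ all neighbors of $t$ cost at least $2L$, and the path $t,\{t,o\},o$ gives $H(t)-C(t)=L$. Any other configuration can descend to a rest node and reach $o$ through escapes, so it has $H-C\le14U$.

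**Lemma 3.3.** *If $\operatorname{val}(\mathcal A)=1$, then $\mathscr M$ is lim-attainable and $\{z\}$ is limsup-attainable.*

*Proof.* First we use only thresholds up to $14U$ and restrict all matrices to $\mathscr M$. The matrix $N=\lim_RQ_0^R$ sends every configuration to a distribution on the rest nodes. Put
$$B_0=Q_{13.5U}N,\qquad B_\mu=Q_{\theta_\mu}Q_{\theta'_\mu}N\quad(1\le\mu\le m).$$

Under $B_0$, each rest node other than $o$ and $f$ goes to $f$ with positive probability, and $f$ goes to $o$ with positive probability. From $o$ only a ramp or a chute can be reached, and the walk then falls back. So $B_0^\infty=\lim_RB_0^R$ sends everything to $o$.

Under $B_\mu$, by Fact 3.2(v), the only summit that can be reached from a rest node is that of its $\mu$-gate. A node with such a gate moves to a uniformly chosen destination with positive probability, and otherwise stays. All other rest nodes stay. Thus $B_\mu^\infty=\lim_RB_\mu^R$ moves every node that has a $\mu$-gate through this gate exactly once.

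Consequently, $B_0^\infty$ followed by the matrices $B_\mu^\infty$ along (3.2) takes every configuration of $\mathscr M$ to $z$ with probability $\mathcal A(w)$. This product is a limit of finite products of TA matrices. Since the value is 1, for each $j$ there is a finite sequence $W'_j$ that takes every configuration of $\mathscr M$ to $z$ with probability at least $1-2^{-j}$, without leaving $\mathscr M$.

Let $W''$ consist of the threshold $L+2$ followed by $n+1$ zeros. Started in $z$, it keeps the walk in $\mathscr M$. From any start it ends in $\mathscr M$ with probability at least $\beta=n^{-n-2}$. Indeed, $t$ can go through $\{t,f\}$ to $f$, a rest node can stay by proposing $\varnothing$, and all other configurations can descend.

Use the sequence $W'_1W''W'_2W''\cdots$. Let $r_j$ be the probability of being outside $\mathscr M$ when $W'_j$ begins. With probability at least $1-r_j-2^{-j}$, the walk is in $z$ when $W'_j$ ends and is in $\mathscr M$ throughout $W'_jW''$. Moreover,
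$$r_{j+1}\le(1-\beta)(r_j+2^{-j}),$$
so $r_j\to0$. □

For the converse, call a threshold *low* if it is below $12.5U$, and *high* otherwise. The *cell* $[y]$ of a working node $y$ consists of $y$, the ramps and summits of its gates, the chutes to $y$, and its escape. The cells $[z]$ and $[f]$ consist of the node and the chutes to it.

A low threshold admits neither a move from a chute to a summit nor a move from $f$ to an escape. So under low thresholds $[f]$ is never left. A working cell can be left only from its escape to $f$, or from a summit to a chute. In the second case we say that the walk *passes* the gate.

The next lemma is the heart of the proof. Two independent runs with the same thresholds are shown to spell the same word, except on an event whose probability is controlled by that of failure.

**Lemma 3.4.** *Start TA in $o$ with any infinite sequence of low thresholds. The probability $\alpha$ that it ever enters $[z]$ satisfies*
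$$1-\alpha\ge\frac{1-\operatorname{val}(\mathcal A)}{4n^3}.$$

*Proof.* Stop the walk $X$ when it enters $[z]$ or $[f]$, and call it *successful* in the first case. A successful walk passes only regular gates, and their signals form the code (3.2) of some word $w$. Let $p_w$ be the probability of success with the word $w$.

Whenever a gate is passed, its destination is chosen uniformly, whatever the past. By induction on $i$, the probability that the first $3i$ gates are regular, encode $a_1\cdots a_i$, and lead to $(q,\nu)$ is at most $(P_{a_1}\cdots P_{a_i})(q_0,q)$. Hence
$$p_w\le\mathcal A(w)\le\operatorname{val}(\mathcal A).\tag{3.3}$$

Say that the walk *launches* a gate of $y$ at time $k$ if $X(k)=y$, $X(k+1)$ is the ramp of this gate, and the gate is passed before the next return to $y$. Every passage has exactly one launch. Let $\varphi_k(y,\mu)$ be the probability of launching the $\mu$-gate of $y$ at time $k$, given $X(k)=y$.

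If the $\mu$-gate of $y$ is regular and that of $y'$ is a penalty gate, then
$$\varphi_k(y,\mu)\le n\,\varphi_k(y',\mu).\tag{3.4}$$
To see this, note that on any ramp one proposal leads back to the node, one points to the summit, and the other $n-2$ are rejected. Couple two walks, started in $y$ and $y'$ at time $k$, so that they make corresponding proposals. By Fact 3.2(iv), if the first enters its ramp at once and reaches its summit before returning, then so does the second. The second then takes its chute in the next step with probability $1/n$. This proves (3.4).

Put $k^-=\max(k-2,0)$. From any point of a working cell $[y]$ the walk can descend to $y$ in at most two steps, and it can wait in $y$ by proposing $\varnothing$. Therefore
$$\Pr\{X(k^-)\in[y]\}\le n^2\Pr\{X(k)=y\}.\tag{3.5}$$
For $k<2$ this holds because $X(0)=o$.

Now let $Y$ be an independent copy of $X$ with the same thresholds. A *conflict* occurs if, for some $k$ and $\mu$, one walk launches a regular $\mu$-gate at time $k$, while at time $k^-$ the other is in the cell of a node with a penalty $\mu$-gate.

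By (3.4), the probability that $X$ launches a regular $\mu$-gate at time $k$ is at most $n\varphi_k(y',\mu)$, for every $y'$ with a penalty $\mu$-gate. Summing over $k$, $\mu$, and these $y'$, and using independence and (3.5), we get
$$\Pr\{\text{conflict}\}\le2n^3\sum_{k,\mu,y'}\Pr\{Y(k)=y'\}\,\varphi_k(y',\mu)\le2n^3(1-\alpha).\tag{3.6}$$
The last inequality holds because the terms of the sum are probabilities of disjoint events on which $Y$ stops in $[f]$.

**Claim.** *If both walks are successful and there is no conflict, then they have the same word.*

*Proof of the claim.* Let $k^*$ be the first time at which one of the walks launches its last gate. Up to this time both are in working cells. Give class 1 to choices, class 2 to confirmations, and class 0 to $\nu$. After $i$ gates a walk is in the cell of a node whose label has class $i$ modulo 3, and the regular gates of this node have class $i+1$.

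We show by induction on $k\le k^*$: if one walk launches its $j$th gate at time $k$, then the number $i$ of gates passed by the other up to time $k^-$ is $j-1$ or $j$.

Suppose that $X$ launches. We have $i\ge j-2$, trivially for $j\le2$, and otherwise by the induction hypothesis at the previous launch of $X$. If $i\ge j+1$, then $Y$ launched its $(j+1)$st gate before time $k$. By the induction hypothesis $X$ had already passed $j$ gates by then, which is false. So $j-2\le i\le j$.

As there is no conflict, the signal launched by $X$ is either the label of the node whose cell contains $Y(k^-)$, or the signal of a regular gate of that node. Hence $j\equiv i$ or $j\equiv i+1\pmod3$. This excludes $i=j-2$ and completes the induction.

By symmetry, let $X$ launch its last gate at time $k^*$. Suppose that its $j$th gate has signal $\bar a$ and is launched at time $k$. Then $Y(k^-)$ lies in a cell with label $a$, reached after $j-1$ gates, or in a cell with label $\bar a$, reached after $j$ gates. In both cases the $(j-1)$st gate of $Y$ has signal $a$. This applies to every confirmation of $X$, including $\bar e$, so the words agree. The claim is proved.

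The claim, (3.3), and (3.6) give
$$\alpha^2\le\sum_wp_w^2+2n^3(1-\alpha)\le\operatorname{val}(\mathcal A)+2n^3(1-\alpha).$$
Since $1-\alpha^2\le2(1-\alpha)$, we obtain $1-\operatorname{val}(\mathcal A)\le(2+2n^3)(1-\alpha)\le4n^3(1-\alpha)$. □

It remains to allow high thresholds.

**Lemma 3.5.** *If $\operatorname{val}(\mathcal A)<1$, then $\{z\}$ is not limsup-attainable and $\mathscr M$ is not lim-attainable.*

*Proof.* We first show that, for all threshold sequences and all $K$,
$$\Pr\{X(K)\notin[z]\}\ge\eta:=2^{-n}n^{-n-3}\,\frac{1-\operatorname{val}(\mathcal A)}{4n^3}.\tag{3.7}$$
Replace $T_k$ by 0 for $k\ge K$. This does not affect $X(K)$, and a walk that is in $[z]$ at time $K$ now stays there forever. Let $\tau$ be the last step with a high threshold, or $\tau=0$ if there is none. Consider the following rule for the proposals:

- In $o$, $f$, or $t$, propose $\varnothing$.
- In any other rest node, propose its escape.
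- In $\varnothing$ or in an escape, propose $f$.

If $\tau\le n$, let the walk start in $f$ and follow the rule. If $\tau>n$, let it descend from $X(\tau-n-1)$ to a local minimum, as in Fact 3.2(ii), and then follow the rule. A high threshold admits the escape of every rest node other than $o$ and $f$. So in both cases $X(\tau+1)$ is $o$, $f$, $t$, $\varnothing$, or an escape. Since step $\tau+1$ is low, $X(\tau+2)\in\{o,f,t\}$. We have prescribed at most the start and $n+3$ proposals, so
$$\Pr\{X(\tau+2)\in\{o,f,t\}\}\ge2^{-n}n^{-n-3}.$$
All later thresholds are low. From $f$ or $t$ the walk therefore never enters $[z]$, and from $o$ Lemma 3.4 applies. This proves (3.7), and with it the first assertion.

For the second assertion, fix any threshold sequence.

*Case 1: $T_k<L-2$ for all $k\ge k_0$.* Every move from $t$ can be undone at once, so the walk is in $t$ at time $k_0$ or $k_0+1$ with positive probability. It then stays in $t\notin\mathscr M$ forever.

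*Case 2: $T_k\ge L-2$ for infinitely many $k$.* Take such a $k\ge2$. Every configuration of $\mathscr M\setminus[z]$ descends in at most two steps to a rest node $y\ne z$. This node belongs to a pair of cost $L-3U$ under $C$: add another working node if $y$ is a working node, and the summit of a regular gate if $y=f$. The rise to this pair is less than $L-U+2$. If the pair is proposed repeatedly, it is accepted in step $k$ at the latest. By (3.7) at time $k-2$,
$$\Pr\{X(i)\notin\mathscr M\text{ for some }i\text{ with }k-2\le i\le k+1\}\ge\eta n^{-3}.$$

In neither case does $\Pr\{X(k)\in\mathscr M\}$ tend to 1. □

*Proof of Theorem 2.* The construction is effective. Lemmas 3.3 and 3.5 give the assertions about $z$. Together with Fact 3.2(i), they give $\Delta\le20U+2$ if $\operatorname{val}(\mathcal A)=1$, and $\Delta>L-U-2$ otherwise. Since $\varepsilon L\ge100U$ and $|d^*-L|<2$, we have $20U+2\le\varepsilon d^*$ and $L-U-2\ge(1-\varepsilon)d^*$. □

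## 4. Concluding Remarks

1. The undecidability is not caused by ties. A small rational change of the coefficients of $C$ makes all costs distinct, and also all absolute cost differences along edges. Such a change can be found by search, and Theorem 2 still applies. The proof does use uniform proposals, in (3.3), (3.4), and Lemma 3.3. We make no claim for other proposal distributions.

2. For SA the corresponding tolerance is 0 on every instance, by Hajek's theorem. So although SA is an average of TA runs, the two methods have very different limit behavior. In SA a large rise is accepted with small probability at every time. In TA it is admitted at fixed times for all runs at once. Theorem 1 bounds the resulting loss, and Theorem 2 shows that no algorithm can tell whether most of it can be avoided.

3. The sequence of Theorem 1 is obtained by averaging, and we give no useful bound on its speed. Theorem 2 concerns arbitrary threshold sequences and does not address monotone ones. All our results concern the current configuration, as in the problem of [1], and not the best configuration seen so far.

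4. The examples in [1] are paths, whereas our construction needs cycles through which the walk is driven in one direction.

   *Open Problem:* Are lim- and limsup-attainability decidable when $G$ is a path or a tree? Are they decidable for the traveling-salesman problem with the 2-opt neighborhood?

## References

1. I. Althöfer and K.-U. Koschnick, On the convergence of "Threshold Accepting", Applied Mathematics and Optimization 24 (1991), 183–195.
2. G. Dueck and T. Scheuer, Threshold accepting: A general purpose optimization algorithm appearing superior to simulated annealing, Journal of Computational Physics 90 (1990), 161–175.
3. A. Franz, K. H. Hoffmann, and P. Salamon, Best possible strategy for finding ground states, Physical Review Letters 86 (2001), 5219–5222.
4. M. I. Freidlin and A. D. Wentzell, Random Perturbations of Dynamical Systems, Springer, New York, 1984.
5. M. Gerber and L. Bornn, Improving simulated annealing through derandomization, Journal of Global Optimization 68 (2017), 189–217.
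6. H. Gimbert and Y. Oualhadj, Probabilistic automata on finite words: Decidable and undecidable problems, Proc. ICALP 2010, Part II, pp. 527–538.
7. B. Hajek, Cooling schedules for optimal annealing, Mathematics of Operations Research 13 (1988), 311–329.
8. T. C. Hu, A. B. Kahng, and C.-W. A. Tsao, Old bachelor acceptance: A new class of non-monotone threshold accepting methods, ORSA Journal on Computing 7 (1995), 417–425.
9. S. H. Jacobson and E. Yücesan, Analyzing the performance of generalized hill climbing algorithms, Journal of Heuristics 10 (2004), 387–405.
10. S. Kirkpatrick, C. D. Gelatt Jr., and M. P. Vecchi, Optimization by simulated annealing, Science 220 (1983), 671–680.
11. D. A. Levin and Y. Peres, Markov Chains and Mixing Times, 2nd edn., American Mathematical Society, Providence, 2017.
12. A. Lucas, Ising formulations of many NP problems, Frontiers in Physics 2 (2014), Article 5.
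13. O. Madani, S. Hanks, and A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artificial Intelligence 147 (2003), 5–34.
14. P. Moscato and J. F. Fontanari, Stochastic versus deterministic update in simulated annealing, Physics Letters A 146 (1990), 204–208.
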